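# Learning Equilibrium against Coalitions in Congestion Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a symmetric congestion game with $n$ players and $K$ resources that is played repeatedly. The resource cost functions are unknown, except that they are nondecreasing with values in $[0,1]$. Each player observes the actions and her own total cost. Learning equilibria that resist coalitions exactly are known not to exist in this setting. We determine how well coalitions can be resisted. We construct a socially optimal learning $\epsilon$-equilibrium, converging in polynomially many rounds, in which no coalition of any size gains more than $K\sqrt{\min(K,n)}/(4n)+\epsilon$ per member. It uses no mediator, no private channels and no honest majority. The bound is optimal up to an absolute constant, even for known costs. In resource selection games it improves to $(K-1)/(2n)+\epsilon$, which is exactly optimal for two resources and odd $n$.

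## 1. Introduction

In a *symmetric congestion game* (Rosenthal 1973), each of $n$ players picks a bundle of resources from a common list, for example a route between two nodes of a network. She pays $c_k(l)$ for each resource $k$ in her bundle, where $l$ is the number of users of $k$. When the bundles are the $K$ single resources, the game is a *resource selection game*. If the functions $c_k$ are unknown and the game is repeated, the players must learn. A *learning equilibrium* (Brafman & Tennenholtz 2004; 2005) is a profile of learning algorithms from which no player wishes to deviate, whatever the true game is.

Ashlagi, Monderer, and Tennenholtz (2007) proved that resource selection games have a learning $\epsilon$-equilibrium that attains the optimal social cost. Tennenholtz and Zohar (2009) extended this to symmetric congestion games, and showed that asymmetric ones may have no learning equilibrium at all. Related equilibria are known for multi-player bandits with noisy rewards (Boursier & Perchet 2020; Xu et al. 2023). These equilibria protect against a player who acts alone. In a real network, however, one firm may control many of the users, and one would like a *strong* equilibrium (Aumann 1959), which also protects against joint deviations.

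Here the known results are negative or need extra structure. One-shot resource selection games have strong equilibria with respect to pure deviations (Holzman & Law-Yone 1997), but these can be inefficient. In the repeated game, strong equilibria may fail to exist (Tennenholtz & Zohar 2009; Feldman & Tennenholtz 2010). Positive results restrict the coalitions to a given partition (Feldman & Tennenholtz 2010), or add a mediator who knows the game and acts for the players (Rozenfeld & Tennenholtz 2007; Monderer & Tennenholtz 2009). This leaves open whether collusion is a serious obstacle to efficient learning or only a marginal one.

We show that it is marginal, and we find its size. We measure a coalition's incentive by its gain per member, as Liu, Farina, and Ozdaglar (2026) do for one-shot games. Our algorithm, SLE, is a socially optimal learning $\epsilon$-equilibrium in every symmetric congestion game with nondecreasing costs. In addition, every coalition gains at most

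$$\frac{K\sqrt{\min(K,n)}}{4n}+\epsilon$$

per member and per round, and at most $(K-1)/(2n)+\epsilon$ in resource selection games (Theorem 1). In a fixed network, the value of collusion therefore vanishes at rate $1/n$. The coalition may contain all players but one, know the costs in advance, correlate secretly, and keep most of its members outwardly obedient. The costs need not be smooth: one additional user may raise a cost from 0 to 1.

Theorem 2 shows that the general bound is optimal in both $K$ and $n$ up to an absolute constant, even with complete information. It also shows that monotonicity is essential. Without it, a coalition can gain a constant however large $n$ is.

The number of rounds that SLE needs is polynomial in $n$, $K$ and $1/\epsilon$, regardless of the number of bundles. We make no claim about the players' local computation, which includes finding a social optimum and a fixed point.

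## 2. Background – Learning equilibrium and coalitions

Let $\mathcal M$ be a class of finite games with a common player set $N=\{1,\dots,n\}$, $n\ge2$, and a common action set $A$. In a game $G\in\mathcal M$, the cost of player $i$ at the profile $\mathbf a\in A^N$ is $c^i(\mathbf a)$. The optimal social cost is $\mathrm{OPT}=\min_{\mathbf a}\sum_i c^i(\mathbf a)$.

One game of $\mathcal M$ is played in rounds $1,2,\dots$, and the players know only $\mathcal M$. We assume *partial monitoring*: after each round, player $i$ sees $\mathbf a$ and $c^i(\mathbf a)$. A strategy maps her observations to a mixed action, and different players randomize independently.

A *joint strategy* $h_S$ of a coalition $S\subseteq N$ maps the entire past to a probability distribution over $A^S$. Its members may thus correlate freely, but they cannot see the current draws of the other players, whom we call *outsiders*. We write $C^i(G,\mathbf f,t)$ for the expected average cost of $i$ over the first $t$ rounds under the strategy profile $\mathbf f$.

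**Definition 1** *A strategy profile $\mathbf f$ is a $\delta$-strong learning $\epsilon$-equilibrium in $\mathcal M$, with convergence time $T^*$, if for every $t\ge T^*$, every $G\in\mathcal M$, every nonempty $S\subseteq N$ and every joint strategy $h_S$,*

$$\frac1{|S|}\sum_{i\in S}\Big[C^i(G,\mathbf f,t)-C^i\big(G,(h_S,\mathbf f_{-S}),t\big)\Big]\le\begin{cases}\epsilon&\text{if }|S|=1,\\ \delta+\epsilon&\text{if }|S|\ge2.\end{cases}$$

*It is socially optimal if also $\sum_iC^i(G,\mathbf f,t)\le \mathrm{OPT}+\epsilon$ for all such $t$ and $G$.*

The case $|S|=1$ is the usual learning $\epsilon$-equilibrium. The deviation $h_S$ may depend on $G$. Since the definition bounds the coalition's total gain, no deviation gives every member more than $\delta+\epsilon$, even with side payments.

## 3. Symmetric Congestion Games

The resources are $1,\dots,K$. We identify a bundle with its indicator vector, so the action set is a nonempty set $A\subseteq\{0,1\}^K$. In a resource selection game, $A$ is the set of unit vectors. The load on $k$ is $\sigma_k(\mathbf a)=\sum_ia_{ik}$, and

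$$c^i(\mathbf a)=\sum_k a_{ik}\,c_k(\sigma_k(\mathbf a)).$$

We set $c_k(0)=c_k(1)$, which affects no player's cost.

Fix $\Delta\in(0,1]$. From now on, $\mathcal M$ is the set of all $c=(c_k(l))\in[0,1]^{K\times n}$ with $0\le c_k(l+1)-c_k(l)\le\Delta$. It is compact and convex. The main case is $\Delta=1$, where the only restriction is monotonicity.

Let $\phi_i(\mathbf a)\in\{0,1\}^{K\times n}$ be the indicator of the pairs $(k,\sigma_k(\mathbf a))$ with $a_{ik}=1$. Then $c^i(\mathbf a)=\langle c,\phi_i(\mathbf a)\rangle$. Finally, put

$$B=\begin{cases}(K-1)\Delta/2&\text{for resource selection games,}\\ K\sqrt{\min(K,n)}/4&\text{otherwise.}\end{cases}$$

This section constructs a one-round punishment. We first note that a group can produce any desired average while few of its members randomize, in the spirit of the Shapley–Folkman lemma (Starr 1969). We need this to be done continuously.

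**Observation 1** *Let $P$ be a nonempty set of players with weights $\nu_i>0$, and let $\nu=\sum_{i\in P}\nu_i$. There are continuous maps $\lambda$ and $p_i$, $i\in P$, from $\operatorname{conv}(A)$ to mixed actions, such that for every $g\in\operatorname{conv}(A)$:*

1. *$\lambda(g)$ has mean $g$, and its support has size at most $K+1$;*
2. *$\sum_{i\in P}\nu_ip_i(g)=\nu\lambda(g)$;*
3. *$\sum_{i\in P}(|\operatorname{supp}p_i(g)|-1)\le|\operatorname{supp}\lambda(g)|-1$.*

*Proof.* Triangulate the polytope $\operatorname{conv}(A)$ without adding vertices, and let $\lambda(g)$ be the barycentric coordinates of $g$. This map is continuous and satisfies (1).

Fix orders on $A$ and $P$. Cut $[0,1]$ into consecutive intervals $J_\alpha$, $\alpha\in A$, of lengths $\lambda(g)(\alpha)$. Cut it again into consecutive intervals $I_i$, $i\in P$, of lengths $\nu_i/\nu$. Set $p_i(g)(\alpha)=|I_i\cap J_\alpha|/|I_i|$. This is continuous in $g$ and satisfies (2). The first partition has $|\operatorname{supp}\lambda(g)|-1$ distinct cut points in $(0,1)$, and $|\operatorname{supp}p_i(g)|-1$ of them lie in the interior of $I_i$. This gives (3). $\square$

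If $\xi$ is a Bernoulli variable with mean $m$, independent of $X$, then

$$\operatorname{Cov}\big(\xi,h(X+\xi)\big)=m(1-m)\,E[h(X+1)-h(X)].\tag{1}$$

The next lemma is what will deny a single deviator any gain.

**Lemma 1** *Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with means $m_1,\dots,m_n$ and sum $\sigma$. Let $h$ be nondecreasing, and let $\kappa_i=\operatorname{Cov}(\xi_i,h(\sigma))$. Let $P$, $\nu_i$, $\nu$ be as above, and suppose that $j\notin P$ satisfies $\nu m_j=\sum_{i\in P}\nu_im_i$. Then $\sum_{i\in P}\nu_i\kappa_i\le\nu\kappa_j$.*

*Proof.* The function $h$ is a constant plus a nonnegative combination of threshold functions, so we may assume $h(x)=\mathbf 1[x>l]$. Superscripts on $\sigma$ indicate omitted summands. Put $\Pi=\Pr(\sigma^{-j}=l)$. For $i\in P$, put $\pi_i=\Pr(\xi_i=1,\ \sigma^{-j}=l)$. Then

$$\pi_i=m_i\Pr(\sigma^{-ij}=l-1),\qquad \Pi-\pi_i=(1-m_i)\Pr(\sigma^{-ij}=l).$$

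By (1), $\kappa_j=m_j(1-m_j)\Pi$ and $\kappa_i=m_i(1-m_i)\Pr(\sigma^{-i}=l)$. Conditioning on $\xi_j$ gives

$$\kappa_i=m_j(1-m_i)\pi_i+(1-m_j)m_i(\Pi-\pi_i)=(1-m_j)m_i\Pi-(m_i-m_j)\pi_i .$$

Therefore

$$\nu\kappa_j-\sum_{i\in P}\nu_i\kappa_i=\sum_{i\in P}\nu_i(m_i-m_j)\pi_i=\frac1{2\nu}\sum_{i,i'\in P}\nu_i\nu_{i'}(m_i-m_{i'})(\pi_i-\pi_{i'}).$$

For $i\ne i'$ we have $\pi_i-\pi_{i'}=(m_i-m_{i'})\Pr(\sigma^{-ii'j}=l-1)$. Hence every term is nonnegative. $\square$

In the following lemma, $D$ is the set of players already caught deviating, and $w_i$ should be read as the probability that $i$ belongs to the coalition. The lemma says that the players outside $D$ can make the coalition pay almost its proportional share of the social cost.

**Lemma 2** *Let $c\in\mathcal M$ and $\emptyset\ne D\subsetneq N$. Let $w\in[0,1]^N$ satisfy $w_i=1$ on $D$ and $W:=\sum_iw_i<n$. Put $\beta=W/n$, and let $W'=W$ if $|D|\ge2$ and $W'=W-1$ if $|D|=1$. Then there is a set $A'\subseteq A$ of at most $K+1$ bundles, and there are mixed actions $p_i$, $i\notin D$, supported in $A'$, such that for every $\mathbf a_D\in A^D$,*

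$$E\Big[\sum_{i\in N}(w_i-\beta)\,c^i(\mathbf a)\Big]\ge-\frac{BW'}{n},$$

*where the actions $a_i\sim p_i$, $i\notin D$, are independent.*

*Proof.* Let $P=\{i:w_i<\beta\}$, and let $\nu_i=\beta-w_i\le\beta$ for $i\in P$. Since $\sum_i(w_i-\beta)=0$ and $\beta<1$, the set $P$ is nonempty and disjoint from $D$, and

$$\nu=\sum_{i\in P}\nu_i=\sum_{i\notin P}(w_i-\beta).\tag{2}$$

*The fixed point.* For a distribution $y$ on $A^D$, let $g(y)=E_y\big[\frac1{|D|}\sum_{i\in D}a_i\big]$ be the average bundle of $D$. The other players respond to $y$ by imitating this average. Each $i\in P$ plays $p_i(g(y))$ from Observation 1, and each $i\notin P\cup D$ plays $\lambda(g(y))$.

Let $V(y',y)$ be the expectation of $\sum_i(w_i-\beta)c^i(\mathbf a)$ when $D$ plays $y'$ and the others respond to $y$. This function is continuous, and it is linear in $y'$. By Kakutani's theorem, some $y$ minimizes $V(\cdot,y)$. Fix this $y$, write $g=g(y)$, and take the responses to $y$ as the mixed actions $p_i$, with $A'=\operatorname{supp}\lambda(g)$. It remains to show that $V(y,y)\ge-BW'/n$.

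*Reduction to covariances.* Let $D$ play $y$, and put $X_k=\sum_i(w_i-\beta)a_{ik}$. The players outside $P$ contribute $\nu g_k$ to $E X_k$, by (2). The players in $P$ contribute $-\nu g_k$, by Observation 1. Hence $EX_k=0$, and

$$V(y,y)=\sum_kE[X_kc_k(\sigma_k)]=\sum_k\operatorname{Cov}(X_k,c_k(\sigma_k)).$$

Let $F_k=\sum_{i\in D}a_{ik}$. This variable is independent of $\sigma_k-F_k$, and $c_k$ is nondecreasing. Chebyshev's association inequality therefore gives $\operatorname{Cov}(F_k,c_k(\sigma_k))\ge0$. For $i\notin D$, let $\kappa_{ik}=\operatorname{Cov}(a_{ik},c_k(\sigma_k))$, which is nonnegative by (1). Dropping the nonnegative terms of the players outside $P\cup D$, we get

$$V(y,y)\ge(1-\beta)\sum_k\operatorname{Cov}(F_k,c_k(\sigma_k))-Y,\qquad Y:=\sum_k\sum_{i\in P}\nu_i\kappa_{ik}.\tag{3}$$

*The bound $Y\le\beta B$.* Since $\nu_i\le\beta$, it suffices to show $\sum_k\sum_{i\in P}\kappa_{ik}\le B$. At most $\min(K,n)$ players in $P$ randomize, so $\sum_{i\in P}a_{ik}$ has variance at most $\min(K,n)/4$. The variance of $c_k(\sigma_k)$ is at most $1/4$. By Cauchy–Schwarz, $\sum_{i\in P}\kappa_{ik}\le\sqrt{\min(K,n)}/4$ for each $k$. This is the general bound.

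In a resource selection game, let $r_i=|\operatorname{supp}p_i|$, and let $p_{ik}$ be the probability that $i$ picks $k$. By (1),

$$\sum_k\kappa_{ik}\le\Delta\Big(1-\sum_kp_{ik}^2\Big)\le\Delta\Big(1-\frac1{r_i}\Big)\le\frac{\Delta(r_i-1)}2 .$$

Since $|A|=K$, Observation 1 gives $\sum_{i\in P}(r_i-1)\le K-1$, as required.

By (3), $V(y,y)\ge-\beta B=-BW/n$. This proves the lemma when $|D|\ge2$.

*One caught player.* Let $D=\{j\}$. All $n$ actions are now independent, and Lemma 1 applies to each resource. It gives $\sum_k\operatorname{Cov}(F_k,c_k(\sigma_k))\ge Y/\nu$. Since $w_i-\beta\le(1-\beta)w_i$, equation (2) gives $\nu\le(1-\beta)W$. As $W\ge1$, inequality (3) yields

$$V(y,y)\ge-\Big(1-\frac1W\Big)Y\ge-\Big(1-\frac1W\Big)\beta B=-\frac{B(W-1)}n.\qquad\square$$

## 4. A description of the SLE algorithm

We outline the algorithm here. Sections 5 and 6 give its specification and its analysis.

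**On-path.** We follow Ashlagi, Monderer, and Tennenholtz (2007). The players learn the costs by a fixed schedule, and then take turns in the positions of a socially optimal profile. Both stages are deterministic, so any departure is seen at once.

**Off-path.** A departure starts a "Punishing" stage of fixed length, after which the algorithm restarts. Players caught deviating are *exposed*, and the others are *active*. With a single deviator, every active player could be trusted. With a coalition this fails, for three reasons.

*The coalition is hidden.* Its exposed members may accept high costs in order to lower the costs of members who look obedient. Punishing the exposed players is therefore not enough. The active players maintain a mixture of hypotheses, each consisting of a coalition and a cost vector, and they punish the mixture by Lemma 2. They move the mixture toward the hypotheses under which the coalition has been paying too little. This is Blackwell's (1956) approachability, implemented by online gradient descent (Zinkevich 2003; Abernethy, Bartlett, & Hazan 2011). Imitation as a defence in unknown two-player symmetric games was used by Feldman, Kalai, and Tennenholtz (2010).

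*The coalition can fake its coins.* Hidden members who are told to randomize may coordinate instead. We split the gap between a realized quantity and its prescribed expectation into one term per player. The term of an obedient player has mean zero whatever the others do. A player whose terms add up to too much is exposed. So, for the quantities that matter, the active players behave as if they really randomized independently. Alon et al. (2022) study the related problem of identifying a single deviator from random strategies.

*Reported costs cannot be trusted.* The coalition may be a majority, so SLE uses no reports. It relies only on costs that every active player can deduce from her own observations. Each active player also experiments with a small probability, so any two of them occasionally exchange positions. Together with the tests, this ensures that active players rarely meet a cost that some of them cannot deduce. The counting argument is of the "explore or exploit" type (Brafman & Tennenholtz 2002).

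## 5. The SLE algorithm – full specification

**Input:** $n$, $A$, $\Delta$ and $\epsilon$.

**Constants:** an integer $T\ge3$, fixed in Section 6, and

$$\Gamma=2nK,\qquad\gamma=T^{-1/6},\qquad\Lambda=\sqrt{8T\ln T}.$$

Whenever several objects satisfy a requirement below, one is selected by a rule that is fixed in advance and common to all players.

**Exploring.** Choose at most $nK$ profiles whose vectors $\phi_1$ form a basis of $\operatorname{span}\{\phi_1(\mathbf a):\mathbf a\in A^N\}$. Play all $n$ cyclic shifts of each. By symmetry, this span contains every $\phi_i(\mathbf a)$. Each player observes the inner product of $c$ with every basis vector, so she can now compute every $c^i(\mathbf a)$. Move to "Playing Optimal".

**Playing Optimal.** Select the lexicographically first socially optimal profile, and play its $n$ cyclic shifts repeatedly.

If some players depart from their prescribed actions in a round of either stage, let $D_1$ be the set of these players and move to "Punishing".

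**Punishing.** This stage lasts $T$ rounds, numbered $t=1,\dots,T$, and is followed by "Exploring". The profile played in round $t$ is $\mathbf a^t$, and $D_t$ is the set of players exposed before it. Exposed players are told to play a fixed bundle. If $D_t=N$, the steps below are skipped.

For a nonempty coalition $S$, let $\theta(S)=0$ if $|S|=1$, and $\theta(S)=B|S|/n$ otherwise. For $c'\in\mathcal M$ and a profile $\mathbf a$, define the vectors

$$z(S,c')=\Big(\theta(S),\ \big((\mathbf 1[i\in S]-\tfrac{|S|}n)\,c'\big)_{i\in N}\Big),\qquad\Phi(\mathbf a)=\big(1,\ (\phi_i(\mathbf a))_{i\in N}\big).$$

For the true cost vector $c$,

$$\langle z(S,c),\Phi(\mathbf a)\rangle=\theta(S)+\sum_{i\in S}c^i(\mathbf a)-\frac{|S|}n\sum_{i\in N}c^i(\mathbf a).\tag{4}$$

Since $B\le nK$, the Euclidean norms $\|z(S,c')\|$ and $\|\Phi(\mathbf a)\|$ are at most $\Gamma$, and $|\langle z(S,c'),\Phi(\mathbf a)\rangle|\le B+nK\le\Gamma$.

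In round $t$, every active player performs four steps.

*Step 1 (shared knowledge).* Let

$$L_{i,t}=\operatorname{span}\{\phi_i(\mathbf a^\tau):1\le\tau<t\},\qquad L_t=\bigcap_{i\notin D_t}L_{i,t},\qquad\mathcal M_t=\{c'\in\mathcal M:c'-c\perp L_t\}.$$

The subspaces depend only on the observed actions. An active player $i$ knows $\langle c,v\rangle$ for all $v\in L_{i,t}\supseteq L_t$, so she knows $\mathcal M_t$. All active players who follow the algorithm therefore obtain the same objects in the next steps.

*Step 2 (hypotheses).* Let $Z_t$ be the compact convex set

$$Z_t=\operatorname{conv}\{z(S',c'):D_t\subseteq S'\subsetneq N,\ c'\in\mathcal M_t\}.$$

Let $z_1$ be the Euclidean projection of $0$ onto $Z_1$. For $t>1$, let $z_t$ be the projection of $z_{t-1}-\Phi(\mathbf a^{t-1})/\sqrt T$ onto $Z_t$. Write $z_t=E_\mu[z(S',c')]$, where $\mu$ is a finitely supported distribution on the pairs that define $Z_t$. Put

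$$w_i=\Pr_\mu(i\in S'),\qquad\beta=\frac{E_\mu|S'|}n<1,\qquad\bar c=\frac{E_\mu[(1-|S'|/n)\,c']}{1-\beta}.$$

By convexity, $\bar c\in\mathcal M_t$.

*Step 3 (action).* Apply Lemma 2 to $(\bar c,D_t,w)$, obtaining $A'$ and $(p_i)$. Each active player $i$ plays

$$q_i=(1-\gamma)\,p_i+\gamma\cdot\mathrm{Uniform}(A').$$

*Step 4 (tests).* Define $n+1$ functions from profiles to $[-1,1]$:

$$u_{0,t}(\mathbf a)=\langle z_t,\Phi(\mathbf a)\rangle/\Gamma,\qquad u_{j,t}(\mathbf a)=\mathbf 1[\phi_j(\mathbf a)\notin L_{j,t}]\quad(j\in N).$$

After $\mathbf a^t$ is observed, define $u_{j,t}^{(i)}$ for $i=0,\dots,n$ as follows. Start from $\mathbf a^t$, redraw the action of each active player $i'>i$ independently from $q_{i'}$, and take the expectation of $u_{j,t}$.

Each player has $n+1$ *scores*, which are zero at the start of the stage. Add $u_{j,t}^{(i)}-u_{j,t}^{(i-1)}$ to score $j$ of player $i$. This increment is zero if $i$ is exposed. The set $D_{t+1}$ consists of $D_t$ and all players who now have a score of absolute value greater than $\Lambda$.

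## 6. Analysis

**Theorem 1** *For every $n$, $A$, $\Delta$ and $\epsilon\in(0,1)$, the constant $T$ can be chosen so that the profile in which all players use SLE is a socially optimal $(B/n)$-strong learning $\epsilon$-equilibrium in $\mathcal M$. Its convergence time is polynomial in $n$, $K$ and $1/\epsilon$.*

*Proof.* Fix the true cost vector $c$, a nonempty coalition $S\ne N$ of size $s$, and a joint strategy of $S$. We first analyze one "Punishing" stage, conditional on everything that precedes it. Outsiders obey the on-path prescriptions, so $D_1\subseteq S$. Let $\mathcal E$ be the event that no outsider is exposed during the stage. On $\mathcal E$ we have $D_t\subseteq S$ for all $t$.

**Claim 1:** $\Pr(\mathcal E)\ge1-2n(n+1)/T$.

*Proof.* Let $i$ be an outsider who is active in round $t$. Given the past and the current actions of all other players, $a_i^t$ has distribution $q_i$. Averaging $u_{j,t}^{(i)}$ over $a_i^t\sim q_i$ gives exactly $u_{j,t}^{(i-1)}$. So each score of $i$ is a martingale with increments bounded by 2. By the maximal Azuma–Hoeffding inequality, it ever exceeds $\Lambda$ in absolute value with probability at most $2e^{-\Lambda^2/(8T)}=2/T$. There are at most $n(n+1)$ such scores. $\square$

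Let $Q_t$ be the distribution on profiles in which the exposed players take their realized actions $\mathbf a^t_{D_t}$, and the active players draw independently from the $q_i$. The actual play need not follow $Q_t$, since some active players may belong to $S$. The next claim holds for every realization in $\mathcal E$.

**Claim 2:** On $\mathcal E$, for each $j=0,\dots,n$,

$$\Big|\sum_{t=1}^Tu_{j,t}(\mathbf a^t)-\sum_{t=1}^TE_{Q_t}[u_{j,t}]\Big|\le n(\Lambda+2).$$

*Proof.* We have $u^{(n)}_{j,t}=u_{j,t}(\mathbf a^t)$ and $u^{(0)}_{j,t}=E_{Q_t}[u_{j,t}]$. By telescoping, the difference in the claim is the sum of the players' final $j$-th scores. A score changes by at most 2 per round, and it stops changing once its absolute value exceeds $\Lambda$. $\square$

Let $U_t$ be the set of profiles $\mathbf a$ such that $\phi_i(\mathbf a)\notin L_t$ for some active $i$.

**Claim 3:** On $\mathcal E$, $\ \sum_tQ_t(U_t)\le n^3(K+1)^2(K+\Lambda+2)/\gamma^2$.

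*Proof.* Whenever $u_{j,t}(\mathbf a^t)=1$ for $j\in N$, the dimension of $L_{j,t}$ increases. This happens at most $nK$ times. By Claim 2,

$$\sum_tQ_t(\phi_j\notin L_{j,t})\le n(K+\Lambda+2).\tag{5}$$

Let $i\ne j$ be active, and let $\mathbf a'$ be obtained from $\mathbf a$ by exchanging their actions. Then $\phi_j(\mathbf a')=\phi_i(\mathbf a)$. Both $q_i$ and $q_j$ are supported on $A'$, and they give each of its elements probability at least $\gamma/(K+1)$. Hence $Q_t(\mathbf a')\ge(\gamma/(K+1))^2Q_t(\mathbf a)$. Since the exchange is a bijection,

$$Q_t(\phi_i\notin L_{j,t})\le\frac{(K+1)^2}{\gamma^2}\,Q_t(\phi_j\notin L_{j,t}).$$

This also holds for $i=j$. The set $U_t$ is the union of the events on the left over all pairs of active players. Summing over the pairs and the rounds, and using (5), proves the claim. $\square$

Define the *excess* of the coalition at a profile by

$$e(\mathbf a)=\sum_{i\in S}c^i(\mathbf a)-\frac sn\,\mathrm{OPT}+\theta(S).$$

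**Claim 4:** $E\big[\sum_{t=1}^Te(\mathbf a^t)\big]\ge-\rho T$, where $\rho=O\big(n^4K^4\,T^{-1/6}\sqrt{\ln T}\big)$ with an absolute implied constant.

*Proof.* Let $z^*=z(S,c)$. By (4), $e(\mathbf a)\ge\langle z^*,\Phi(\mathbf a)\rangle$. We bound the sum of these inner products on $\mathcal E$.

On $\mathcal E$ we have $z^*\in Z_t$ for every $t$, so projecting onto $Z_t$ never increases the distance to $z^*$. In particular $\|z_1-z^*\|\le\Gamma$. Moreover,

$$\Big\|z_t-\frac{\Phi(\mathbf a^t)}{\sqrt T}-z^*\Big\|^2\le\|z_t-z^*\|^2-\frac2{\sqrt T}\langle z_t-z^*,\Phi(\mathbf a^t)\rangle+\frac{\Gamma^2}T,$$

and for $t<T$ the left side is at least $\|z_{t+1}-z^*\|^2$. Summing over $t$ gives

$$\sum_t\langle z^*,\Phi(\mathbf a^t)\rangle\ge\sum_t\langle z_t,\Phi(\mathbf a^t)\rangle-\Gamma^2\sqrt T.\tag{6}$$

By Claim 2 with $j=0$,

$$\sum_t\langle z_t,\Phi(\mathbf a^t)\rangle\ge\sum_tE_{Q_t}\langle z_t,\Phi\rangle-\Gamma n(\Lambda+2).\tag{7}$$

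Now fix $t$, with $\mu$, $w$, $\beta$ and $\bar c$ as in Step 2. Let

$$\psi(\mathbf a)=E_\mu[\theta(S')]+\sum_{i\in N}(w_i-\beta)\langle\bar c,\phi_i(\mathbf a)\rangle .$$

We show that $\langle z_t,\Phi(\mathbf a)\rangle=\psi(\mathbf a)$ for $\mathbf a\notin U_t$. The term of player $i$ in $\langle z_t,\Phi(\mathbf a)\rangle$ is

$$E_\mu\big[(\mathbf 1[i\in S']-|S'|/n)\,\langle c',\phi_i(\mathbf a)\rangle\big].$$

If $i$ is exposed, she belongs to every $S'$, so $w_i=1$. By the definition of $\bar c$, the term is then $(1-\beta)\langle\bar c,\phi_i(\mathbf a)\rangle$. If $i$ is active, then $\phi_i(\mathbf a)\in L_t$, so all vectors in $\mathcal M_t$ have the same inner product with $\phi_i(\mathbf a)$. The term is then $(w_i-\beta)\langle\bar c,\phi_i(\mathbf a)\rangle$. This proves the identity.

Next, $E_\mu[\theta(S')]\ge BW'/n$, in the notation of Lemma 2. Indeed, $\theta(S')\ge B(|S'|-1)/n$ always, and $\theta(S')=B|S'|/n$ when $|D_t|\ge2$. So by Lemma 2, $\psi$ has nonnegative expectation when the active players use $(p_i)$, whatever the exposed players do. The product of the $q_i$ is within total variation distance $n\gamma$ of the product of the $p_i$. Both $|\psi|$ and $|\langle z_t,\Phi\rangle|$ are at most $\Gamma$. Therefore

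$$E_{Q_t}\langle z_t,\Phi\rangle\ge-2\Gamma\big(n\gamma+Q_t(U_t)\big).\tag{8}$$

On $\mathcal E$, combine (6), (7), (8) and Claim 3. Off $\mathcal E$, use $\langle z^*,\Phi\rangle\ge-\Gamma$ and Claim 1. The claim follows with

$$\rho T=\Gamma^2\sqrt T+\Gamma n(\Lambda+2)+2\Gamma n\gamma T+\frac{2\Gamma n^3(K+1)^2(K+\Lambda+2)}{\gamma^2}+2\Gamma n(n+1).\qquad\square$$

We now consider the first $t$ rounds of the whole game. Let $T_0=n^2K+n$. The play splits into cycles, each consisting of on-path rounds followed by one "Punishing" stage. The last cycle may be incomplete, and at most $t/T+1$ cycles begin. The excess of any round is at least $-sK$. There are three kinds of contribution to the total excess.

- In "Playing Optimal", $n$ consecutive rounds without a departure have total excess $n\theta(S)\ge0$. Each cycle has at most $T_0$ on-path rounds outside such blocks. The on-path rounds thus contribute at least $-sKT_0(t/T+1)$.
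- At most $t/T$ "Punishing" stages end by round $t$. Whether a stage ends by round $t$ is determined when it begins, so Claim 4 applies to each. Together they contribute at least $-\rho t$ in expectation.
- At most one "Punishing" stage is cut off. It contributes at least $-sKT$.

Let $\mathbf f$ be the SLE profile. Dividing by $st$, we obtain

$$\frac1s\sum_{i\in S}C^i\big(c,(h_S,\mathbf f_{-S}),t\big)\ge\frac{\mathrm{OPT}}n-\frac{\theta(S)}s-\rho-\frac{KT_0}T-\frac{K(T_0+T)}t.\tag{9}$$

Inequality (9) also holds for $S=N$, because no profile has social cost below $\mathrm{OPT}$. If nobody deviates, then for every player $i$,

$$C^i(c,\mathbf f,t)\le\frac{\mathrm{OPT}}n+\frac{KT_0}t.\tag{10}$$

Choose $T\ge T_0$, polynomial in $n$, $K$ and $1/\epsilon$, such that $\rho+KT_0/T\le\epsilon/2$. Let $T^*=6nKT/\epsilon$. For $t\ge T^*$, inequality (10) gives social optimality. By (9) and (10), the gain per member of $S$ is at most $\theta(S)/s+\epsilon$. This equals $\epsilon$ if $s=1$, and $B/n+\epsilon$ otherwise. $\square$

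## 7. Lower bounds

Each of the following bounds comes from a single game, so it holds even when the costs are commonly known. The bounds apply to all strategy profiles, whether or not they are socially optimal.

**Observation 2** *Suppose that any $s\ge2$ players have a joint mixed action that gives each of them expected cost at most $V$, whatever the others do. Then every $\delta$-strong learning $\epsilon$-equilibrium satisfies $\delta+\epsilon\ge\mathrm{OPT}/n-V$.*

*Proof.* Fix $t\ge T^*$. The $s$ players with the largest values of $C^i(G,\mathbf f,t)$ have mean cost at least $\mathrm{OPT}/n$. Let them use the joint action in every round. $\square$

It suffices to bound the coalition's mean cost by $V$, since its members can permute their roles at random. If $\mathbf f$ gives all players the same cost, then every member gains at least $\mathrm{OPT}/n-V$, without side payments.

We also need a standard embedding of $\ell_2$ into $\ell_1$ by sign vectors, whose proof we recall.

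**Lemma 3** *There is an absolute constant $C_0$ such that for all $m\ge1$ and $r\ge C_0m$ there are $b_1,\dots,b_r\in\{-1,1\}^m$ with $\sum_j|\langle b_j,y\rangle|\ge r\|y\|/32$ for every $y\in\mathbb R^m$.*

*Proof.* For a uniform sign vector $b$, we have $E\langle b,y\rangle^2=\|y\|^2$ and $E\langle b,y\rangle^4\le3\|y\|^4$. By the Paley–Zygmund inequality and symmetry, the halfspace $\{b:\langle b,y\rangle\ge\|y\|/2\}$ has probability at least $3/32$.

Halfspaces in $\mathbb R^m$ have VC dimension $m+1$. By the uniform convergence theorem of Vapnik and Chervonenkis (1971), for $r\ge C_0m$ there is a sample of size $r$ in which the frequency of every halfspace is within $1/32$ of its probability. For every $y$, at least $r/16$ vectors of this sample satisfy $\langle b_j,y\rangle\ge\|y\|/2$. $\square$

**Theorem 2** *In each of the following cases there is a game, with resource costs in $[0,1]$, in which every $\delta$-strong learning $\epsilon$-equilibrium obeys the stated bound.*

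1. *Symmetric congestion games with nondecreasing costs, for all $n$ and $K$ above an absolute constant: $\delta+\epsilon\ge c_0K\sqrt{\min(K,n)}/n$, where $c_0>0$ is absolute.*
2. *Resource selection games in $\mathcal M$, with $K=2$ and odd $n\ge3$: $\delta+\epsilon\ge\Delta/(2n)=B/n$.*
3. *Resource selection games in $\mathcal M$, with $K$ even, $n>K$, $n\equiv K/2\pmod K$ and $\Delta\le1/n$: $\delta+\epsilon\ge K\Delta/(4n)>B/(2n)$.*
4. *Resource selection games with non-monotone costs, with $K=2$ and $n$ divisible by 3: $\delta+\epsilon\ge5/36$.*

*Proof.* We apply Observation 2 in each case.

(1) The construction is a discrepancy argument (cf. Spencer 1985). We give the coalition an average bundle that $n$ players cannot approximate well.

Let $r=\lfloor K/4\rfloor$ and $m=\min(\lfloor n/4\rfloor,\lfloor r/C_0\rfloor)$. Take $n\ge9$, and take $K$ large enough that $m\ge1$. Let $b_1,\dots,b_r$ be given by Lemma 3, and put $b_{r+j}=-b_j$. For $j=1,\dots,2r$ there are two resources, $(j,+)$ and $(j,-)$. Any remaining resources are unused.

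There are $m+2$ bundles. For $\alpha=1,\dots,m$, bundle $\alpha$ contains, for each $j$, the resource of pair $j$ whose sign is $b_j(\alpha)$. The *positive* bundle consists of all $(j,+)$, and the *negative* bundle consists of all $(j,-)$.

Choose an integer $s\equiv m\pmod2$ with $4n/7\le s\le4n/5$. Then $5/4\le n/s\le7/4$ and $m\le s/2$. A coalition of size $s$ places one member on each bundle $\alpha$, and splits the rest equally between the positive and negative bundles. The fraction of the coalition that uses $(j,+)$ is

$$g_j=\frac12+\frac{\langle b_j,\mathbf 1\rangle}{2s}\in\Big[\frac14,\frac34\Big].$$

Define nondecreasing costs by

$$c_{(j,+)}(l)=(1-g_j)\,\mathbf 1[l\ge ng_j],\qquad c_{(j,-)}(l)=g_j\,\mathbf 1[l>n(1-g_j)].$$

In any profile, the loads on pair $j$ are $x_j$ and $n-x_j$ for some $x_j$, so exactly one of its two resources has positive cost. In either case, the coalition's mean cost on the pair is $g_j(1-g_j)$. We may thus take $V=\sum_jg_j(1-g_j)$.

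The mean cost of all $n$ players on pair $j$ exceeds $g_j(1-g_j)$ by $(1-g_j)(x_j-ng_j)/n$ if $x_j\ge ng_j$, and by $g_j(ng_j-x_j)/n$ otherwise. So in every profile the mean cost is at least

$$V+\frac1{4n}\sum_{j=1}^{2r}|x_j-ng_j|.$$

Let $v_\alpha$ be the number of players on bundle $\alpha$. Let $d$ be the number on the positive bundle minus the number on the negative bundle. Put $y=v-(n/s)\mathbf 1$. Then $x_j-ng_j=(\langle b_j,y\rangle+d)/2$. Since $v$ is integral, every coordinate of $y$ has absolute value at least $1/4$. Pairing $j$ with $r+j$ gives

$$\sum_{j=1}^{2r}|x_j-ng_j|\ge\sum_{j=1}^r|\langle b_j,y\rangle|\ge\frac{r\sqrt m}{128}.$$

Hence $\mathrm{OPT}/n-V\ge r\sqrt m/(512n)$, which has the required order.

(2) Let $c_1(l)=c_2(l)=\Delta\cdot\mathbf 1[l>n/2]$. A coalition of $n-1$ players that splits evenly has mean cost $V=\Delta/2$. On the other hand, $\mathrm{OPT}=\Delta(n+1)/2$.

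(3) Let $c_k(l)=\Delta l$. A coalition of $K$ players, one on each resource, has mean cost $V=\Delta n/K$. Every integer load differs from $n/K$ by at least $1/2$, so $\mathrm{OPT}\ge\Delta(n^2/K+K/4)$.

(4) On both resources, let the cost be $l/n-2/3$ for $l\ge2n/3$, and 1 otherwise. A coalition of $2n/3$ players moves together to a resource chosen by a fair coin. In expectation $n/6$ outsiders join it, so $V=1/6$. If some resource has load $xn$ with $x\ge2/3$, the mean cost of all players is $x(x-2/3)+1-x\ge11/36$. Otherwise it is 1. Hence $\mathrm{OPT}/n-V\ge5/36$. $\square$

By Theorems 1 and 2, the worst-case value of collusion in repeated symmetric congestion games with nondecreasing costs is $\Theta\big(K\sqrt{\min(K,n)}/n\big)$ per member, whether the costs are known or must be learned. For resource selection games with $K\ge3$ and $\Delta=1$, Theorem 1 gives the bound $(K-1)/(2n)$, and we do not know whether its dependence on $K$ is the best possible.
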